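# Momentum Decay Squares the Tuning Window of SGD on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wolfe, Li and Kyrillidis observed that decaying the momentum makes training less sensitive to the learning rate. We determine the possible size of this effect, up to logarithmic factors, in a standard model. The sample losses are i.i.d., convex and $L$-smooth, their mean is $\mu$-strongly convex, and the method takes $T$ unconstrained steps with schedules fixed in advance. Let $N=T\mu/L$, and assume $L\ge2\mu$ and $N\gtrsim\log^3T$. A *tuning window* is an interval of base learning rates for which the last iterate attains the optimal mean squared error, up to logarithms, on every such problem.

We show that geometric momentum decay, followed by geometric learning-rate decay, has a window of multiplicative width $\tilde\Omega(N^2)$. The schedule depends only on $T$. No method that combines gradients linearly with predetermined coefficients exceeds $O(N^2)$. With zero, constant or increasing heavy-ball momentum, no learning-rate schedule exceeds $\tilde O(N)$, and the same holds with the original Demon rule. We also find the optimal width for every intermediate amount of decay. The gain has an unavoidable price: a width $R$ far above $N$ forces the worst-case error of some intermediate iterate to be exponentially large in $R/N$, up to logarithmic factors in the exponent.

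## 1 Introduction

**Motivation.** Stochastic gradient descent is usually run with momentum, yet theory gives few reasons to do so at small batch sizes. With small steps, momentum acts like a rescaling of the learning rate [2, 4]. On simple stochastic problems it does not improve on tuned SGD [3]. Even with exact gradients, the heavy ball with constant parameters does not accelerate on general smooth strongly convex functions [5].

These results compare methods at their best hyperparameters. A practitioner also needs to know how many hyperparameter values work.

**Momentum tuning.** Chen et al. [1] proposed Demon, which lowers the momentum to zero at a constant learning rate. Their grid searches show a wider band of good hyperparameters than for fixed momentum with a stepwise learning rate. They also found that SGD with the corresponding effective learning rate does not reproduce Demon and sometimes diverges. They left the disagreement with the equivalence theory of [2] open.

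This suggests three questions. Can momentum decay be more robust than *every* learning-rate schedule? Does the robustness come from momentum or from its decay? How should the momentum decay?

**This paper.** We answer these questions for the strongly convex model of Section 2. Write $\kappa=L/\mu$ and $N=T/\kappa$. Our findings are as follows.

- An explicit schedule attains the near-optimal error for all base learning rates in an interval of ratio $\tilde\Omega(N^2)$ (Theorem 1). If $T\le\kappa^2$, it does so at a constant learning rate.
- The order $N^2$ is optimal among all linear methods with predetermined coefficients (Theorem 2).
- For the heavy ball, decay is necessary. We define a decay ratio $\Lambda$, which is at most $2$ for nondecreasing momentum. The best width is $\tilde\Theta(N\min\{\Lambda,N\})$ (Theorem 3 and Corollary 4).
- Demon has $\Lambda=O(\log T)$, so in the worst case it does not obtain the gain. It decays the cumulative momentum linearly, whereas our schedule decays it geometrically.
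- Every heavy-ball window much wider than $N$ involves a transient instability, which the later steps repair (Theorem 3(c)).

**Table 1.** Worst-case width of the tuning window, for $\kappa\ge2$ and $N\gtrsim\log^3T$.

| Momentum | Learning-rate schedule | Width |
|---|---|---|
| None | Best | $\tilde\Theta(N)$ |
| Best constant or nondecreasing | Best | $\tilde\Theta(N)$ |
| Demon, any initial value | Any | $\tilde O(N)$ |
| **Geometric decay** | **Constant, then geometric** | $\tilde\Theta(N^2)$ |
| Any predetermined linear method | Any | $O(N^2)$ |

Equivalently, a single run that must tolerate a factor $R$ of uncertainty in the learning rate needs $\tilde\Theta(\kappa\sqrt R)$ steps with momentum decay and $\tilde\Theta(\kappa R)$ steps without it.

## 2 Preliminaries

Throughout, $c$ denotes a positive universal constant that may change from line to line. A tilde hides powers of $\ln T$.

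**Problems.** We minimize $\mathcal L(\theta)=\mathbb E f(\theta;\xi)$ over $\mathbb R^p$. Each $f(\cdot;\xi)$ is convex and $L$-smooth, and $\mathcal L$ is $\mu$-strongly convex with minimizer $\theta^\star$. We assume that $\sigma^2=\mathbb E\|\nabla f(\theta^\star;\xi)\|^2$ is finite. Step $t$ uses $g_t=\nabla f(\theta_t;\xi_t)$ with a fresh independent sample. Co-coercivity gives the standard bound
$$\mathbb E\|\nabla f(\theta;\xi)\|^2\le4L\big(\mathcal L(\theta)-\mathcal L(\theta^\star)\big)+2\sigma^2. \tag{1}$$

**SGDM.** A *schedule* consists of numbers $h_t\ge0$ and $\beta_t\in[0,1]$ for $0\le t<T$. Given a base learning rate $\eta>0$, put $\eta_t=\eta h_t$ and run
$$v_{t+1}=\beta_tv_t-\eta_tg_t,\qquad\theta_{t+1}=\theta_t+v_{t+1},\qquad v_0=0. \tag{2}$$
The value of $\beta_0$ has no effect.

**Tuning windows.** Fix $\mu$, $L$, $T$ and a schedule. We call $\eta$ *$C$-efficient* if, for every problem above and every $\theta_0$,
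$$\mathbb E\|\theta_T-\theta^\star\|^2\le\frac CT\Big(\|\theta_0-\theta^\star\|^2+\frac{\sigma^2}{\mu^2}\Big). \tag{3}$$
The term $\sigma^2/(\mu^2T)$ is the minimax error for estimating a mean, so its order cannot be improved. A *$C$-window* is an interval $[\eta_-,\eta_+]$ of $C$-efficient rates. Its *width* is $R=\eta_+/\eta_-$, which does not change when $h$ is rescaled.

**Memory and decay.** Define
$$A_{T-1}=1,\qquad A_{t-1}=1+\beta_tA_t,\qquad\Gamma_t=\sum_{r=t+1}^{T-1}\ln\frac1{\beta_r}.$$
The gradient $g_t$ enters $\theta_T$ with total coefficient $-\eta_tA_t$. We call $A_t\in[1,T]$ the *memory* and $\Gamma_t$ the *remaining friction*. The *decay ratio* is
$$\Lambda=1+\max_{t:\,A_t>1}\frac{(A_t-1)\Gamma_t}T\in[1,\infty],$$
where an empty maximum is zero. It compares the friction still to come with the present friction, which is about $1/A_t$ per step.

**Lemma 1.**

(i) If $\beta_t$ is nondecreasing, then $\Lambda\le2$.

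(ii) The Demon rule has $\Lambda\le2+\ln T$ for every $\beta_{\rm init}\in(0,1)$.

(iii) Consider the buffer form $m_t=\beta m_{t-1}+g_t$, $\theta_{t+1}=\theta_t-\eta h_tm_t$, with constant $\beta\in[0,1]$ and positive nonincreasing $h_t$. It is an instance of (2) with $\Lambda\le2+\ln(h_0/h_{T-1})$.

*Proof.* (i) Suppose $A_t>1$, and let $n=T-1-t$. The terms of $\Gamma_t$ are finite and nonincreasing, so the first $j$ of them sum to at least $j\Gamma_t/n$. If $\Gamma_t>0$, this gives $A_t-1\le\sum_{j\ge1}e^{-j\Gamma_t/n}\le n/\Gamma_t$.

(ii) Demon is $\beta_t=(T-t)/(T-t+r)$ with $r=T(1-\beta_{\rm init})/\beta_{\rm init}$. Backward induction gives $A_t=(T-t+r)/(r+1)$. Also $\Gamma_t\le r(1+\ln T)$.

(iii) Here $\beta_t=\beta h_t/h_{t-1}$. Compared with constant momentum $\beta$, the memory is no larger, and $\Gamma_t$ increases by $\ln(h_t/h_{T-1})$. Use (i) and $A_t\le T$. ∎

## 3 Geometric momentum decay

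Let $\ell=\ln T$ and $W=T/(2\ell)$, and choose a floor $W_0\in[1,W]$. The default is $W_0=1$. The schedule is
$$B_t=\max\{W_0,\ We^{-t/W}\},\qquad\beta_t=\frac{B_{t-1}-1}{B_t}\ \ (t\ge1),\qquad h_t=\frac{We^{-t/W}}{B_t}. \tag{4}$$
Since $0\le B_{t-1}-B_t\le1$, we have $\beta_t\in[0,1]$. The learning rate is constant while the momentum falls to $1-1/W_0$, and it decays afterwards. The effective learning rate $w_t=\eta_tB_t=\eta We^{-t/W}$ is geometric throughout.

**Intuition.** When $w_tL$ is large, SGDM can be unstable. The instability is slow, however. Its rate per step is $O(\eta L)$, which depends on the raw learning rate and not on the effective one.

Later the memory passes through $(\eta\mu)^{-1/2}$, where the method contracts at rate $\sqrt{\eta\mu}$. A geometric schedule spends about $W$ steps at every scale of memory, so it finds this phase without knowing $\eta\mu$. The contraction is substantial when $\eta\gg1/(\mu T^2)$. It outweighs the earlier growth when $\eta\ll\mu/L^2$. These two limits have ratio $N^2$.

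**Connection to earlier schedules.** Demon was designed by decaying the total contribution of a gradient linearly. Rule (4) keeps that design principle and changes the shape. A linear decay spends only a time proportional to $A$ at memory $A$, and this supplies too little friction to repair a long unstable phase.

**Convergence analysis.** Let $b=2200\,\ell$. We have not optimized constants.

**Theorem 1.**

(a) Use schedule (4) with $W_0\le W/b$. If
$$\frac{b^2}{\mu W^2}\le\eta\le\min\Big\{\frac\mu{b^2L^2},\ \frac1{bLW_0}\Big\}, \tag{5}$$
then $\eta$ is $c\ell^3$-efficient. Moreover, for all $t\le T$,
$$\mathbb E\|\theta_t-\theta^\star\|^2\le cT^3e^{6\eta LT}\big(\|\theta_0-\theta^\star\|^2+\sigma^2/\mu^2\big). \tag{6}$$
For $W_0=1$, the interval (5) has width $W^2/(b^4\kappa^2)=\Omega(N^2/\ell^6)$ whenever it is nonempty.

(b) Use $\beta_t=0$ and $h_t=e^{-t/W}$. Then every $\eta\in[eb/(\mu W),\,1/(8L)]$ is $c\ell^3$-efficient. When nonempty, this interval has width $\Omega(N/\ell^2)$.

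(c) Use the momentum in (4) with $W_0=1$ and the constant schedule $h_t=1$. Then every $\eta\le b/(\mu W)$ satisfying (5) is $c\ell^4$-efficient. If $T\le\kappa^2$, this covers all of (5).

Part (b) is included for comparison; results of this kind are known [11–13]. All three parts follow from one inequality, which also covers the unstable steps.

Let $B_t\ge1$, $\beta_t=(B_{t-1}-1)/B_t$ and $w_t=\eta_tB_t$. Define
$$e_t=\theta_t-\theta^\star,\qquad u_t=(B_{t-1}-1)v_t,\qquad G_t=\mathcal L(\theta_t)-\mathcal L(\theta^\star),$$
$$V_t=\|e_t+u_t\|^2+\|u_t\|^2+4w_{t-1}B_{t-1}G_t,$$
with $u_0=0$ and $w_{-1}B_{-1}=w_0B_0$. Note that $\|e_t\|^2\le2V_t$.

**Lemma 2.** Suppose $w_tB_t$ is nonincreasing and $\eta_tL\le1$. Then $\mathbb EV_{t+1}\le q_t\,\mathbb EV_t+12w_t^2\sigma^2$, where
$$q_t=\begin{cases}(1+\rho_t)^{-1},&w_tL\le1/8,\\ 1+6\eta_tL,&w_tL>1/8,\end{cases}\qquad\rho_t=\min\Big\{\frac{w_t\mu}2,\ \frac1{8B_t}\Big\}.$$

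*Proof.* Condition on the past, drop the index $t$, and write $\nabla=\nabla\mathcal L(\theta_t)$. Put $d=u-wg=Bv_{t+1}$. Then
$$\theta_{t+1}=\theta+d/B,\qquad u_{t+1}=(1-1/B)d,\qquad e_{t+1}+u_{t+1}=e+d.$$
Expanding squares and using smoothness gives
$$\begin{aligned}
\mathbb E\|e+d\|^2&=\|e+u\|^2-2w\langle\nabla,e\rangle-2w\langle\nabla,u\rangle+w^2\mathbb E\|g\|^2,\\
\mathbb E\|u_{t+1}\|^2&\le\|u\|^2-2w\langle\nabla,u\rang+w^2\mathbb E\|g\|^2-\mathbb E\|d\|^2/B,\\
4wB\,\mathbb EG_{t+1}&\le4wBG+4w\langle\nabla,u\rangle+2wL\,\mathbb E\|d\|^2/B.
\end{aligned}$$
Add these, and use (1) and $\langle\nabla,e\rangle\ge G+\mu\|e\|^2/2$:
$$\mathbb EV_{t+1}\le V-2w(1-4wL)G-w\mu\|e\|^2-\frac{1-2wL}B\,\mathbb E\|d\|^2+4w^2\sigma^2. \tag{7}$$

Suppose $wL\le1/8$. Smoothness and $\|\nabla\|^2\le2LG$ give $G_{t+1}\le2G+L\|d\|^2/B^2$. Hence
$$V_{t+1}\le2\|e\|^2+\tfrac72\|d\|^2+8wBG.$$
The three subtracted terms in (7) therefore sum to at least $\rho\,\mathbb EV_{t+1}$. This proves the first case.

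For the second case, $8w^2LG=2\eta_tL\cdot4wBG\le2\eta_tLV$. Also, by (1),
$$\mathbb E\|d\|^2\le2\|u\|^2+8w^2LG+4w^2\sigma^2\le2V+4w^2\sigma^2.$$
Substitute these bounds in (7) and discard the negative contributions. ∎

*Proof of Theorem 1.* (a) Put $\Pi_t=\prod_{r=t}^{T-1}q_r$. Lemma 2 gives
$$\mathbb EV_T\le\Pi_0V_0+12\sigma^2\sum_{t<T}w_t^2\,\Pi_{t+1}. \tag{8}$$
We have $V_0\le3T^2\|e_0\|^2$ and $\sum_tw_t^2\le T^3/\mu^2$. Any product of the $q_t$ is at most $e^{6\eta LT}$, which proves (6).

Call a step *stable* if $w_tL\le1/8$. All unstable steps precede all stable ones. Since (5) is nonempty, $W\ge b^2\kappa$. Define
$$\bar w=\frac b{\mu W},\qquad B_*=\max\{W_0,(\eta\mu)^{-1/2}\}.$$
By (5), $B_*\le W/b$ and $\eta LB_*\le1/b$. Consider the two blocks
$$J_1=\{t:\bar w\le w_t\le e\bar w\},\qquad J_2=\{t:\eta B_*\le w_t\le e\eta B_*\}.$$
The sequence $w_t$ falls from $\eta W$ to at most $2\eta W/T^2$, so it crosses both ranges completely. Each block thus has at least $W/2$ steps. On both blocks $w_tL\le e/b$, so these steps are stable.

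On $J_1$ we have $B_t=\max\{W_0,w_t/\eta\}\le eW/b$, and hence $\rho_t\ge b/(22W)$. On $J_2$ we have $B_t\le eB_*$ and $w_t\mu\ge1/B_*$, and hence $\rho_t\ge1/(22B_*)\ge b\eta L/22$.

Let $\Sigma_i=\sum_{t\in J_i}\ln(1+\rho_t)$. Since $\ln(1+\rho_t)\ge\rho_t/2$,
$$\Sigma_1\ge\frac b{88}=25\ell,\qquad\Sigma_2\ge\frac{b\eta LW}{88}\ge12\eta LT.$$
The unstable steps contribute at most $6\eta LT\le\Sigma_2/2$ to $\ln\Pi_t$. If the range of the product $\Pi_t$ includes an unstable step, it includes both blocks, and
$$\ln\Pi_t\le\Sigma_2/2-\max\{\Sigma_1,\Sigma_2\}\le-\Sigma_1/2.$$
If it includes $J_1$ and no unstable step, then $\ln\Pi_t\le-\Sigma_1$.

Consequently $\Pi_0\le T^{-12}$, and $\Pi_{t+1}\le T^{-12}$ whenever $w_t>e\bar w$. For the other steps, $\Pi_{t+1}\le1$ and
$$\sum_{t:\,w_t\le e\bar w}w_t^2\le\frac{e^2\bar w^2}{1-e^{-2/W}}\le e^2\bar w^2W\le\frac{c\ell^3}{\mu^2T}. \tag{9}$$
Now (8) gives (3).

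(b) Take $B_t=1$ and $w_t=\eta e^{-t/W}$. Every step is stable. The sequence crosses $[\bar w,e\bar w]$, where $\rho_t\ge b/(2W)$. The argument above applies using $J_1$ alone.

(c) Now $w_t=\max\{\eta,\eta We^{-t/W}\}$. Since $\eta\le\bar w$ and $B_*\ge1$, nothing changes on or before the two blocks of part (a). The only difference is that (9) is replaced by the bound $e^2\bar w^2T\le c\ell^4/(\mu^2T)$. Finally, $T\le\kappa^2$ implies $\mu/(b^2L^2)\le b/(\mu W)$. ∎

## 4 Related work

The closest study of tuning robustness is by Attia and Koren [8]. They show that annealing makes the error of projected SGD grow sublinearly in the factor by which the learning rate is overestimated. Their domain is bounded, which limits the damage from large early steps. We work without constraints, compare against all schedules, and identify the contribution of momentum.

On quadratics with exact gradients, large constant momentum is known to tolerate a wide range of learning rates. This observation underlies YellowFin [9], and Chebyshev step sizes also cover wide spectral ranges [19]. Tang et al. [10] obtain broader learning-rate ranges for SGDM in a mini-batch setting. Theorem 3 shows that, against all problems of Section 2, neither constant momentum nor Chebyshev steps gain more than logarithmic factors. Recent results on heavy-ball schedules [6, 7] concern tuned rates with exact gradients.

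Geometric learning rates are analyzed in [11–13], and with heavy-ball momentum in [14]. Bach and Moulines [15] already describe how SGD with excessive initial steps can blow up and then recover. Our potential $V_t$ is of the type used with the averaging form of the heavy ball [16–18]. The new point in Theorem 1 is that a geometric sweep of the memory can offset growth at rate $\eta L$ by contraction at rate $\sqrt{\eta\mu}$.

Theorem 2 uses the polynomial method, which Arjevani and Shamir [20] applied to oblivious stochastic algorithms. The angle argument in Lemma 4 is modeled on Prüfer-phase arguments for random Schrödinger operators [22]. We need a finite-time version with arbitrary coefficients, and we prove it directly.

Methods that adapt their steps to observed losses or gradients obtain robustness by other means; see, for example, [23]. Our lower bounds do not cover them.

## 5 Limits on the tuning window

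**Test problems.** All hard instances are one-dimensional:
$$f(\theta;a,\zeta)=\tfrac12a\theta^2-\zeta\theta,\qquad0\le a\le L,\quad\mathbb Ea\ge\mu.$$
Here $\zeta=\pm\sigma$ has a fair sign independent of $a$, and $\theta^\star=0$.

**Polynomial growth.** We use the following form of the Bernstein–Walsh inequality [21]. For $x<x_-<x_+$, there is a probability measure $\omega$ on $[x_-,x_+]$ such that every nonzero polynomial $p$ satisfies
$$\ln|p(x)|\le\int\ln|p|\,d\omega+2\deg(p)\sqrt{\frac{x_--x}{x_+-x_-}}. \tag{10}$$
To see this, let $\mathcal G$ be the Green function of the complement of the interval, with pole at infinity. Then $\ln|p|-\deg(p)\,\mathcal G$ is subharmonic on that complement, including at infinity. Take $\omega$ to be harmonic measure at $x$, and use $\mathcal G(x)=2\operatorname{arsinh}\sqrt{(x_--x)/(x_+-x_-)}$.

### 5.1 No linear method exceeds $N^2$

**Theorem 2.** Consider any method
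$$\theta_t=\theta_0-\eta\sum_{s<t}\alpha_{t,s}\,g_s,$$
whose real coefficients $\alpha_{t,s}$ do not depend on $\eta$ or on the samples. If $0<C<T$, every $C$-window has width
$$R\le1+\frac{16N^2}{\ln^2(T/C)}.$$

This includes Nesterov momentum, several momentum buffers, negative coefficients and averaged outputs.

*Proof.* Assume $R>1$. Take $\sigma=0$ and $\theta_0=1$. Let $a=L$ with probability $1/\kappa$, and $a=0$ otherwise.

Given the samples, $\theta_T=p(\eta)$ is a polynomial with $p(0)=1$. By induction, its degree is at most the number of nonzero $a_t$. Thus $\mathbb E\deg(p)\le N$.

Apply (10) at $x=0$ to the window and take expectations. By Jensen's inequality and (3),
$$0\le\tfrac12\ln(C/T)+2N/\sqrt{R-1}.\qquad∎$$

### 5.2 Exceeding $N$ requires momentum decay

**Theorem 3.** Let $2\le\kappa\le T$ and $1\le C\le T/4$. Suppose a schedule in (2) has a $C$-window $[\eta_-,\eta_+]$ of width $R$. Then the following hold.

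(a) $R\le cC^{5/2}N\max_tA_t$.

(b) $R\le cC^{9/2}N(\Lambda+\ln T)\ln^2T$.

(c) Suppose also that, for some $M\ge1$, the run at $\eta_+$ satisfies
$$\mathbb E\|\theta_t-\theta^\star\|^2\le M\big(\|\theta_0-\theta^\star\|^2+\sigma^2/\mu^2\big)$$
for every $t\le T$, every problem and every $\theta_0$. Then $R\le cC^{9/2}N\ln(MT)\ln^2T$.

The learning rates need not be monotone or bounded, and the schedule may depend on $\mu$, $L$ and $T$.

The proof has two stages. Efficiency at $\eta_-$ forces many steps to have a substantial effective learning rate. At $\eta_+$, random curvature turns these steps into exponential growth, which only friction can offset.

**The response to noise.** Fix a horizon $n\le T$. On a test problem, define $P_n=1$, $Q_n=0$ and, going backward,
$$Q_t=P_{t+1}+\beta_{t+1}Q_{t+1},\qquad P_t=P_{t+1}-\eta_ta_tQ_t. \tag{11}$$
Backward induction in (2) gives
$$\theta_n=P_t\theta_t+\beta_tQ_tv_t+\sum_{r=t}^{n-1}\eta_rQ_r\zeta_r.$$
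Write $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a random variable $X$. Taking $t=0$ shows that
$$\mathbb E\theta_n^2=\|P_0\|_2^2\,\theta_0^2+\sigma^2\sum_{t<n}\eta_t^2\|Q_t\|_2^2. \tag{12}$$
If $a\le\bar a$ always, then (11) also gives
$$\|P_t\|_2\le Z,\qquad\|Q_t\|_2\le ZA_t,\qquad\text{where } Z=1+\bar a\sum_{r<n}\eta_r\|Q_r\|_2. \tag{13}$$

**Lemma 3 (many effective steps).** Under the hypotheses of Theorem 3, put
$$K=(192C)^2,\qquad H=\frac R{8\sqrt C\,N}.$$
If $R\kappa\ge K$, then at least $T/(32C)$ indices $t$ satisfy
$$\eta_+h_tL\,A_t\ge H\qquad\text{and}\qquad\eta_+h_tL<K. \tag{14}$$

*Proof.* Take $n=T$, $\eta=\eta_-$ and $a\equiv\mu$, and put $y_t=\mu\eta_tQ_t$. By (3) and (12),
$$\sum_ty_t=1-P_0\ge\tfrac12,\qquad\sum_ty_t^2\le C/T.$$
The indices with $y_t\ge1/(4T)$ contribute at least $1/4$ to the first sum. By Cauchy–Schwarz, there are at least $T/(16C)$ of them. In (13) we have $Z\le1+\sqrt C\le2\sqrt C$. Each of these indices therefore satisfies
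$$\eta_-h_tA_t\ge\frac1{8\sqrt C\mu T},$$
which is the first inequality in (14).

Next take $a\equiv\lambda\in[\mu,L]$, $\sigma=0$ and $\theta_0=1$. Then $\theta_T=p(\eta\lambda)$ for a polynomial $p$ of degree at most $T$. By (3), $|p|\le1$ on $[x_-,x_+]=[\mu\eta_-,L\eta_+]$.

At a negative argument $-y$, the recursion has nonnegative velocities, so $p(-y)\ge\prod_t(1+h_ty)$. Choose $y=x_+/K\ge x_-$. Since $x_+\ge2x_-$, inequality (10) gives
$$\sum_t\ln\Big(1+\frac{\eta_+h_tL}K\Big)\le\frac{4T}{\sqrt K}.$$
Hence at most $6T/\sqrt K=T/(32C)$ indices violate the second inequality in (14). ∎

**Lemma 4 (growth versus friction).** Let $T\ge4$ and $2\le\kappa\le T$, and let $a$ be uniform on $\{0,L\}$. Suppose that, at a horizon $n\le T$,
$$\sum_{t<n}\eta_t^2\|Q_t\|_2^2\le M/\mu^2\qquad\text{with } M\ge1.$$
Let $0<\epsilon\le1$. Let $S\subseteq\{0,\dots,n-1\}$ be a nonempty set on which $\eta_tL/2\ge\epsilon$, and put $s=\min S$. Then
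$$|S|^2\epsilon\le c\,(n-s)\big(\Gamma+\ln(MT)\big),\qquad\text{where }\Gamma=\sum_{t=s+1}^{n-1}\ln\frac1{\beta_t}.$$

*Proof.* We may assume $\Gamma<\infty$, $|S|\ge2$ and $\epsilon\ge T^{-2}$, since otherwise the claim is trivial. Write $\eta_ta_t=\epsilon_t(1+\chi_t)$, where $\epsilon_t=\eta_tL/2$ and the $\chi_t$ are independent fair signs.

We view $P_t$ and $Q_t$ as vectors in the Hilbert space $L^2$. Let $|X\wedge Y|$ be the area of the parallelogram spanned by $X$ and $Y$, and let $\angle(X,Y)\in[0,\pi]$ be their angle. Recursion (11) reads
$$P_t=P_{t+1}-\epsilon_tQ_t-\epsilon_t\chi_tQ_t,\qquad Q_{t-1}=P_t+\beta_tQ_t,$$
and we use the second formula to define $Q_{-1}$. Both $Q_t$ and $P_{t+1}$ are independent of $\chi_t$, so $\chi_tQ_t$ is orthogonal to them.

*Step 1: areas.* Put $\Delta_t=|Q_t\wedge P_{t+1}|$. Orthogonality gives
$$|Q_t\wedge P_t|^2=\Delta_t^2+\epsilon_t^2\|Q_t\|_2^4,\qquad\Delta_{t-1}=\beta_t|Q_t\wedge P_t|. \tag{15}$$

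Let $\tau$ be the last index below $n$ with $\epsilon_\tau\ge1/(8T^2)$. Then $S\subseteq[s,\tau]$ and $s<\tau$. For $t>\tau$, backward induction shows that $P_t\in[3/4,1]$ and $Q_{t-1}\in[3/4,T]$ on every sample path. Indeed, the total amount subtracted from $P_n=1$ is at most $T\cdot2T/(8T^2)$. Therefore
$$|Q_\tau\wedge P_\tau|\ge\epsilon_\tau\|Q_\tau\|_2^2\ge\frac1{16T^2}.$$

By (15), $\Delta_t>0$ for $s\le t<\tau$. Define $k_t=\epsilon_t\|Q_t\|_2^2/\Delta_t$ on this range. Iterating (15),
$$|Q_s\wedge P_s|\ge\frac{e^{-\Gamma}}{16T^2}\prod_{t=s}^{\tau-1}\sqrt{1+k_t^2}.$$
In (13) we have $Z\le1+\kappa\sqrt{TM}$, so the left side is at most $4T^4M$. It follows that
$$\sum_{t=s}^{\tau-1}\ln(1+k_t^2)\le2\Gamma+c\ln(MT).$$
Put $U=\sum_{t=s}^{\tau-1}\min\{k_t,1\}$. Since $\min\{k^2,1\}\le\log_2(1+k^2)$, Cauchy–Schwarz gives
$$U^2\le c\,(n-s)\big(\Gamma+\ln(MT)\big). \tag{16}$$

*Step 2: total rotation.* Let $\varphi_t=\angle(Q_t,P_{t+1})$ and $\vartheta_t=\angle(Q_t,Q_{t-1})$. For $s\le t<\tau$, the vector $Q_{t-1}$ lies in the cone spanned by the linearly independent vectors $Q_t$ and $P_t$. Hence
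$$\vartheta_t+\varphi_{t-1}=\angle(Q_t,P_t)\le\varphi_t+\angle(P_{t+1},P_t).$$
Because $\Delta_t\le\|Q_t\|_2\|P_{t+1}\|_2$,
$$\|P_t-P_{t+1}\|_2=\sqrt2\,\epsilon_t\|Q_t\|_2\le\sqrt2\,k_t\|P_{t+1}\|_2.$$
Thus $\angle(P_{t+1},P_t)\le\pi\min\{\sqrt2k_t,1\}\le5\min\{k_t,1\}$. Telescoping, and bounding $\varphi_{\tau-1}$ and $\vartheta_\tau$ by $\pi$, we get
$$\sum_{t=s}^\tau\vartheta_t\le2\pi+5U. \tag{17}$$

*Step 3: each step of $S$ causes growth or rotation.* We claim that, for $t\in S\setminus\{\tau\}$,
$$\min\{k_t,1\}+3(\vartheta_t+\vartheta_{t+1})\ge\sqrt\epsilon. \tag{18}$$
This is clear if $k_t\ge\sqrt\epsilon$ or $\vartheta_{t+1}>\pi/2$. Otherwise $\langle Q_{t+1},Q_t\rangle\ge0$. Since $P_{t+1}=Q_t-\beta_{t+1}Q_{t+1}$, we then have
$$\langle Q_{t-1},Q_t\rangle=\langle P_{t+1},Q_t\rangle+(\beta_t-\epsilon_t)\|Q_t\|_2^2\le2\|Q_t\|_2^2.$$
On the other hand,
$$|Q_{t-1}\wedge Q_t|=|P_t\wedge Q_t|\ge\Delta_t=\frac{\epsilon_t}{k_t}\|Q_t\|_2^2\ge\sqrt\epsilon\,\|Q_t\|_2^2.$$
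Therefore $\vartheta_t\ge\arctan(\sqrt\epsilon/2)\ge\sqrt\epsilon/3$, which proves (18).

Summing (18) and using (17) gives $(|S|-1)\sqrt\epsilon\le12\pi+31U$. Now apply (16). ∎

*Proof of Theorem 3.* If $R\kappa<K$ or $H<4K$, then $R\le cC^{5/2}N$ and all three claims hold. So assume that neither is the case, and apply Lemma 3. Every index satisfying (14) has $A_t>H/K$. This proves (a).

Sort these indices by the dyadic size of $A_t\in[1,T]$. There is a power of two $A\le T$ and a set $I$ of these indices such that
$$A\le A_t<2A\quad(t\in I),\qquad|I|\ge\frac T{32C(1+\log_2T)}.$$
Since $2A>H/K\ge4$, we have $A\ge4$. Run the method at $\eta=\eta_+$, and set
$$\epsilon=\frac H{4AK}.$$
By (14), $\epsilon\le1$, and $\eta_tL/2\ge\epsilon$ on $I$.

(b) We may assume $\Lambda<\infty$. By (3) and (12), Lemma 4 applies with $n=T$, $M=1$ and $S=I$. For $s=\min I$, the definition of $\Lambda$ gives
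$$\Gamma_s\le\frac{\Lambda T}{A_s-1}\le\frac{2\Lambda T}A.$$
Using $A\le T$, we obtain
$$|I|^2\,\frac H{4AK}\le c\,\frac{T^2}A\,(\Lambda+\ln T).$$
Thus $H\le cC^4(\Lambda+\ln T)\ln^2T$, which is (b).

(c) Cover $\{0,\dots,T-1\}$ by at most $5T/A$ intervals of length $A/4$. One of them contains a set $S\subseteq I$ with $|S|\ge|I|A/(5T)$. Let $s=\min S$ and $s'=\max S$. The recursion for the memory gives
$$A\le A_s\le(s'-s)+A_{s'}\prod_{t=s+1}^{s'}\beta_t\le\frac A4+2A\prod_{t=s+1}^{s'}\beta_t.$$
So this product is at least $3/8$.

By (12) and the hypothesis of (c), Lemma 4 applies at the horizon $n=s'+1$, with $\Gamma\le1$ and $n-s\le A/4$. It yields
$$\Big(\frac{|I|A}{5T}\Big)^2\frac H{4AK}\le cA\ln(MT).$$
Thus $H\le cC^4\ln(MT)\ln^2T$, which is (c). ∎

## 6 Momentum decay and the effective learning rate

The bounds above determine the value of each amount of decay.

**Corollary 4.** Let $\kappa\ge2$, $C=c_1\ln^3T$ and $N\ge c_2\ln^3T$, where $c_1$ and then $c_2$ are sufficiently large universal constants. For every $\Lambda_0\ge1$, the largest width of a $C$-window among schedules with $\Lambda\le\Lambda_0$ is
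$$\tilde\Theta\big(N\min\{\Lambda_0,N\}\big).$$

*Proof.* The upper bound follows from Theorems 2 and 3(b). If $\Lambda_0<1+2b$, the lower bound is Theorem 1(b), whose schedule has $\Lambda=1$.

Otherwise use (4) with $W_0=\max\{2,\,2W/(\Lambda_0-1)\}$. The assumption on $N$ gives $W\ge b^2\kappa$, so $W_0\le W/b$ and (5) is nonempty. The sequences $A_t$ and $B_t$ obey the same recursion and $A_{T-1}\le B_{T-1}$, so $A_t\le W$. Also $\beta_t\ge1-1/W_0$, so $\Gamma_t\le2T/W_0$. Hence $\Lambda\le1+2W/W_0\le\Lambda_0$. The width of (5) is
$$\min\Big\{\frac{W^2}{b^4\kappa^2},\ \frac{W^2}{b^3\kappa W_0}\Big\}=\tilde\Omega\big(N\min\{N,\Lambda_0\}\big).\qquad∎$$

Table 1 follows from this corollary, Lemma 1 and Theorems 1–3.

The bound on the transient is also sharp in the exponent, up to logarithms. On the lowest part of (5) having width $R$, we have $\eta LT=O(R\ell^4/N)$. By (6), the hypothesis of Theorem 3(c) then holds with $\ln M=\tilde O(1+R/N)$. Conversely, that theorem requires $\ln(MT)=\tilde\Omega(R/N)$.

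Finally, schedule (4) and the momentum-free schedule of Theorem 1(b) have the same effective learning rates $w_t$, after rescaling $\eta$. Their widest windows nevertheless have orders $N^2$ and $N$, up to logarithms. So the effective learning rate does not determine how a schedule responds to mistuning. This is consistent with the small-step equivalence of [2, 4], because the additional part of the window lies where the initial effective learning rate is of order $1/L$ or larger.

## 7 Conclusion

On smooth strongly convex stochastic problems, tuned SGD already attains the optimal error up to logarithms. Momentum decay improves the range of learning rates that attain it. In the worst case this range grows from about $N$ to about $N^2$, which is the limit for predetermined linear methods. No learning-rate schedule obtains the gain with constant or increasing heavy-ball momentum.

The results concern the final iterate of a single run, and they do not restrict adaptive methods or selection among several runs. Theorem 3 is specific to the heavy ball. The logarithmic factors are large, and at the top of the window the necessary worst-case transient can exceed any practical numerical range. We have not tested schedule (4) on neural networks. Comparing it with the linear Demon rule would show whether the mechanism identified here also accounts for the robustness seen in practice.
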